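\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bze}{\bm\zeta}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bSi}{\bm\Sigma}
\newcommand{\bPi}{\bm\Pi}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Value of a Redundant Ellipsoid in Robust Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the doubly nonnegative approximation of robust convex quadratic programs with polyhedral uncertainty. Mittal, Gokalp and Hanasusanto append one redundant constraint to this semidefinite program (SDP), namely an ellipsoid that contains the uncertainty set. We determine what this constraint is worth. Suppose that $n$ uncertain parameters enter the quadratic term and that the uncertainty set is described by $K$ inequalities, possibly with auxiliary variables. With the minimum-volume ellipsoid, the SDP has approximation factor $O(\min\{(n\ln K)^{1/3},\sqrt n\})$, and no other ellipsoid improves this order in the worst case. For polynomial $K$, the ellipsoid alone gives the exponent $1$ and the doubly nonnegative cone alone gives $1/2$. We then prove that the exponent $1/3$ is optimal among all semidefinite approximations. For every $\epsilon>0$ there are instances with $K$ polynomial in $n$ on which every SDP of size at most $\exp(n^{\epsilon/10})$ loses a factor $n^{1/3-\epsilon}$. We also give guarantees for mixed-integer uncertainty, robust constraints and non-convex objectives.
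\end{abstract}

\section{Introduction}

Least squares estimation, portfolio selection and other decision problems with inexact data lead to robust quadratic programs
\begin{equation}\label{eq:RQP}
\begin{array}{cl}
\textnormal{minimize}&\displaystyle Z(\bm x)=\max_{\bxi\in\Xi}\ \|\bm A(\bm x)\bPi\bxi\|^2+\bm b(\bm x)^\top\bxi+c(\bm x)\\
\textnormal{subject to}&\bm x\in\mathcal X.
\end{array}
\end{equation}
The sets $\mathcal X$ and $\Xi=\{\bxi\in\RR^K_+:\bm S\bxi=\bm t\}$ are nonempty polytopes, $\bm A$ and $\bm b$ are affine, and $c$ is a convex quadratic function. The quadratic term depends on $\bxi$ through the $n$ parameters $\bze=\bPi\bxi$, where $\bPi\in\RR^{n\times K}$. The number $K$ also counts the slack and auxiliary variables that are needed to describe the range $\U=\bPi\Xi$ of these parameters.

Evaluating $Z(\bm x)$ is NP-hard. Building on Burer \cite{Burer}, Mittal, Gokalp and Hanasusanto \cite{MGH} write \eqref{eq:RQP} as a copositive program. They then obtain a conservative semidefinite program (SDP) by passing to the simplest inner approximation $\mathcal C^0$ of the copositive cone. Before this last step they append a redundant constraint, which confines the uncertain parameters to an ellipsoid containing the uncertainty set. They use it to secure a Slater point and to show that their bound is never worse than the approximate $\mathcal S$-lemma bound. They also suggest that an ellipsoid of small volume should help numerically, but they give no guarantee. We ask how much the ellipsoid can help. It turns out that it lowers the exponent of the approximation factor to the best value that semidefinite programs of polynomial size can reach.

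Good guarantees for problems like \eqref{eq:RQP} are known when the uncertainty set has a symmetric description. A single ellipsoid admits an exact SDP \cite{BN,EL}, a box admits a constant factor \cite{Nesterov}, and an intersection of $m$ concentric ellipsoids or slabs admits a factor $O(\ln m)$ \cite{BNR,NRT}. These results do not cover asymmetric polytopes. They are also weak for symmetric sets, such as budget sets, that have exponentially many facets. For an arbitrary polytope, ellipsoidal rounding \cite{John} gives a factor of order $n$, and oracle methods for norm maximization save only a logarithm \cite{Brieden}. The minimum-volume ellipsoid has been linked to copositive programming in \cite{MH}, where the SDP is used to approximate the ellipsoid. The closest precedent for our upper bound is the $n^{1/3}$-approximation algorithm for sparse principal component analysis by Chan, Papailiopoulos and Rubinstein \cite{CPR}. It balances a factor $\sqrt k$ against a factor $n/k$, where $k$ is the sparsity. We find the same balance for every polytope, with a rank in place of the sparsity.

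Lower bounds against arbitrary SDP relaxations of explicit problems begin with Lee, Raghavendra and Steurer \cite{LRS}. Kothari and Lin \cite{KL} recently made such bounds nearly exponential. Pelleriti and Pokutta \cite{PP} showed that exponential bounds follow from bounded independence, and they applied this to constant-factor approximations of combinatorial problems. We use their method. Our part is the construction of robust programs for which it yields a polynomial factor with the right exponent. Random constraints built from codes have served a similar purpose for the Lasserre hierarchy \cite{BCGVZ,Tulsiani}.

Our results are the following.
\begin{enumerate}
\item With the minimum-volume ellipsoid, the SDP of \cite{MGH} has approximation factor at most
\[
1+\min\{7(n\ln K)^{1/3},\,2\sqrt n\}
\]
on every polytope (Theorem~\ref{thm:upper}).
\item For all $K\ge n^3$ this order is the best that any ellipsoid can guarantee (Theorem~\ref{thm:ellipsoid}). Neither the ellipsoid nor the cone $\mathcal C^0$ attains it alone.
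\item No SDP of size $\exp(n^{o(1)})$ improves the exponent $1/3$ on all instances with polynomial $K$ (Theorem~\ref{thm:all}). This covers the higher levels of the copositive hierarchies, further redundant constraints and other descriptions of the uncertainty set. It needs no complexity assumption.
\item The upper bound extends to robust constraints and to mixed-integer sets with a good linear relaxation. The factor $O(\sqrt n)$ also holds for non-convex objectives.
\end{enumerate}
The minimum-volume ellipsoid is hard to compute in general, so the first result bounds the size of the SDP and not the time needed to write it down. The ellipsoid depends only on $\U$, however, and for several common uncertainty sets it is explicit or unnecessary.

Section~\ref{sec:form} states the approximation and defines its factor. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:ext} treats the extensions, and Section~\ref{sec:concl} lists what remains open.

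\paragraph{Notation:} We write $[I]=\{1,\dots,I\}$. The symbols $\mathbf e_j$, $\mathbb I$ and $\circ$ stand for a unit vector, the identity matrix and the entrywise product. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. Matrix inequalities $\geq$ are entrywise, and $\succeq$ is the semidefinite order. The cone $\mathcal C^0$ consists of the sums $\bm P+\bm N$ of symmetric matrices $\bm P\succeq\bm0$ and $\bm N\ge\bm0$. A random sign vector is \emph{$\kappa$-wise uniform} if any $\kappa$ of its entries are independent and unbiased.

\section{Problem Formulation}\label{sec:form}

We assume that $K\ge2$ and that $\U$ has an interior point. (Otherwise one works in the affine hull of $\U$, and $n$ is its dimension. The choice $\bPi=\mathbb I$ then gives $n=\dim\Xi$.) For a fixed decision $\bm x$ we suppress the argument and write
\[
f(\bxi)=\|\bm A\bPi\bxi\|^2+\bm b^\top\bxi+c,\qquad Z=\max_{\Xi}f,\qquad \underline Z=\min_\Xi f .
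\]
A function $\hat Z$ on $\mathcal X$ is a \emph{conservative approximation} if $\hat Z\ge Z$. Its \emph{factor} is the least $\alpha\geq 1$ such that
\[
\hat Z(\bm x)-\underline Z(\bm x)\le\alpha\,\big(Z(\bm x)-\underline Z(\bm x)\big)\qquad\forall \bm x\in\mathcal X .
\]
Measuring errors against the range of $f$ is customary in quadratic programming \cite{Vavasis}. If the cost is nonnegative, as in least squares, then a factor $\alpha$ implies $Z\le\hat Z\le\alpha Z$. In that case a minimizer of $\hat Z$ solves \eqref{eq:RQP} within the factor $\alpha$.

Let $\B=\{\bze\in\RR^n:\|\bm Q(\bze-\bm q)\|\le1\}$ be an ellipsoid that contains $\U$. The bound of \cite[Section~4]{MGH}, which we denote by $\overline Z_\B$, is the infimum of all $\tau$ for which the polynomial identity
\begin{equation}\label{eq:SDP}
\begin{split}
\tau-f(\bxi)={}&\begin{bmatrix}\bxi\\1\end{bmatrix}^{\!\top}\!\bm M\begin{bmatrix}\bxi\\1\end{bmatrix}+\bm\psi^\top(\bm t-\bm S\bxi)+\bm\phi^\top\big(\bm t\circ\bm t-(\bm S\bxi)\circ(\bm S\bxi)\big)\\
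&+\lambda\big(1-\|\bm Q(\bPi\bxi-\bm q)\|^2\big)
\end{split}
\end{equation}
holds with some $\bm M\in\mathcal C^0$, $\lambda\ge0$ and vectors $\bm\psi,\bm\phi$. A Schur complement turns the minimization of $\overline Z_\B(\bm x)$ into an SDP of polynomial size \cite[Lemma~4]{MGH}. We write $\overline Z_0$ for the bound without an ellipsoid, that is, with $\lambda=0$. In the variables $\bxi$ our ellipsoid may be a cylinder. Nondegeneracy is assumed in \cite{MGH} to obtain a Slater point, and we do not need it.

The conic dual of \eqref{eq:SDP} has a positive semidefinite and nonnegative matrix variable $\left[\begin{smallmatrix}\bm\Omega&\bmu\\\bmu^\top&1\end{smallmatrix}\right]$ with $\bm S\bmu=\bm t$ and $\diag(\bm S\bm\Omega\bm S^\top)=\bm t\circ\bm t$. In terms of $\bSi=\bm\Omega-\bmu\bmu^\top$, these conditions read
\begin{equation}\label{eq:DNN}
\bmu\in\Xi,\qquad\bSi\succeq\bm0,\qquad\bm S\bSi=\bm0,\qquad\bSi+\bmu\bmu^\top\ge\bm0 .
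\end{equation}
The multiplier $\lambda$ contributes the constraint
\begin{equation}\label{eq:ell}
\|\bm Q(\bPi\bmu-\bm q)\|^2+\tr(\bm Q\bPi\bSi\bPi^\top\bm Q^\top)\le1 .
\end{equation}
The first assertion of the next lemma is the familiar column property of lifted matrices \cite{LS}.

\begin{lem}\label{lem:col}
If $(\bmu,\bSi)$ satisfies \eqref{eq:DNN}, then there are $\bxi^1,\dots,\bxi^K\in\Xi$ with $\bSi\mathbf e_j=\mu_j(\bxi^j-\bmu)$. Moreover, if $\bm h\in\RR^K$ and $s>0$ satisfy $\bm h^\top(\bmu-\bxi^j)\le s$ for all $j\in[K]$, then $\bmu+\bSi\bm h/s\in\Xi$.
\end{lem}
\begin{proof}
The column $\bm\Omega\mathbf e_j$ is nonnegative and satisfies $\bm S\bm\Omega\mathbf e_j=\mu_j\bm t$. If $\mu_j>0$, take $\bxi^j=\bm\Omega\mathbf e_j/\mu_j$. If $\mu_j=0$, the column vanishes because $\Xi$ is bounded, and we take $\bxi^j=\bmu$. The point $\bmu+\bSi\bm h/s$ satisfies the equations of $\Xi$, and its $j$-th entry is $\mu_j(1-\bm h^\top(\bmu-\bxi^j)/s)\ge0$.
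\end{proof}

The dual feasible set is therefore compact. It is also nonempty, so there is no duality gap:
\begin{equation}\label{eq:dual}
\overline Z_\B=\max\big\{f(\bmu)+\tr(\bm A\bPi\bSi\bPi^\top\bm A^\top):\ (\bmu,\bSi)\text{ satisfies \eqref{eq:DNN} and \eqref{eq:ell}}\big\}.
\end{equation}
Dropping \eqref{eq:ell} gives $\overline Z_0$.

We use John's theorem \cite{Ball,John} in the following form. An ellipsoid $\B\supseteq\U$ has minimum volume if and only if some probability distribution on $\U$ has mean $\bm q$ and covariance matrix $(\bm Q^\top\bm Q)^{-1}/n$.

\begin{ex}[Budget Sets]
The least squares experiment of \cite{MGH} uses $\U=\{\bze:\|\bze\|_\infty\le1,\ \|\bze\|_1\le\Gamma\}$, which has a description with $K=O(n)$. This set is invariant under signed permutations, so its minimum-volume ellipsoid is a ball centered at the origin. For $\Gamma\in[n]$ the radius is $\sqrt\Gamma$.
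\end{ex}

\begin{ex}[Separate Scenario Lists]\label{ex:scen}
Suppose that $\bze$ consists of $M$ blocks of length $\ell$, and that block $m$ is chosen from a finite list $\mathcal H_m\subset\RR^\ell$. Then $\Xi$ is a product of simplices, $K=\sum_m|\mathcal H_m|$ and $\U=\prod_m\conv\mathcal H_m$. The minimum-volume ellipsoid $\|\bm Q_m(\bze_m-\bm q_m)\|\le1$ of each list solves a tractable convex program. By John's theorem, the minimum-volume ellipsoid of $\U$ is given by $\sum_m\|\bm Q_m(\bze_m-\bm q_m)\|^2\le M$.
\end{ex}

\section{A Cube-Root Guarantee}\label{sec:upper}

We first prove the guarantee for the minimum-volume ellipsoid. We then identify uncertainty sets for which $\mathcal C^0$ already implies a good enough ellipsoid.

\subsection{The Minimum-Volume Ellipsoid}

\begin{thm}[Upper Bound]\label{thm:upper}
If $\B$ is the minimum-volume ellipsoid containing $\U$, then for every $\bm x\in\mathcal X$,
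\[
0\le\overline Z_\B(\bm x)-Z(\bm x)\le\min\big\{7(n\ln K)^{1/3},\,2\sqrt n\big\}\,\big(Z(\bm x)-\underline Z(\bm x)\big).
\]
\end{thm}

The proof splits the quadratic term in two. The cone $\mathcal C^0$ controls a part of low rank, and the ellipsoid controls a part with small eigenvalues. John's theorem shows that such a split always exists. The next lemma deals with the first part. It rescales a Gaussian direction until it becomes feasible, as in \cite{NRT}, with Lemma~\ref{lem:col} taking the place of symmetry.

\begin{lem}\label{lem:rank}
Let $(\bmu,\bSi)$ satisfy \eqref{eq:DNN}. If $\bm G$ has rank at most $k$ and $\bm G\Xi$ has diameter at most $\delta$, then
\[
\tr(\bm G\bSi\bm G^\top)\le\delta^2\min\big\{k/4,\ \sqrt{3k\ln K}\big\}.
\]
\end{lem}
\begin{proof}
The matrix $\bm W=\bm G\bSi\bm G^\top$ has rank at most $k$. It thus suffices to show that $\bm W\preceq(\delta^2/4)\mathbb I$ and $\|\bm W\|_F^2\le3\delta^4\ln K$.

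For a unit vector $\bm u$, let $\bm h=\bm G^\top\bm u$ and let $[\underline h,\overline h]$ be the range of $\bm h^\top\bxi$ on $\Xi$. Lemma~\ref{lem:col} applies to every $s>\bm h^\top\bmu-\underline h$ and gives $\bm h^\top\bmu+\bm h^\top\bSi\bm h/s\le\overline h$. Hence
\[
\bm u^\top\bm W\bm u\le(\bm h^\top\bmu-\underline h)(\overline h-\bm h^\top\bmu)\le\delta^2/4 .
\]

Now let $\bm u$ be standard Gaussian, and put $s(\bm u)=\max\{0,\max_j\bm u^\top\bm G(\bmu-\bxi^j)\}$. For every $s>s(\bm u)$, both $\bmu$ and $\bmu+\bSi\bm G^\top\bm u/s$ lie in $\Xi$. Applying $\bm G$ to their difference gives $\|\bm W\bm u\|\le\delta\,s(\bm u)$. Each variable $\bm u^\top\bm G(\bmu-\bxi^j)$ is a centered Gaussian with variance at most $\delta^2$. By the union bound,
\[
\|\bm W\|_F^2=\EE\|\bm W\bm u\|^2\le\delta^4\int_0^\infty\min\{1,\tfrac K2e^{-v/2}\}\,dv=\delta^4\big(2\ln\tfrac K2+2\big)\le3\delta^4\ln K .\qedhere
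\]
\end{proof}

We state the splitting step with free parameters so that it can be reused.

\begin{lem}\label{lem:split}
Let $(\bmu,\bSi)$ satisfy \eqref{eq:DNN}. Suppose that $\bm V\succ\bm0$, $\Delta\ge0$ and $g,\nu>0$ satisfy
\[
\operatorname{diam}(\bm A\U)^2\le4g^2\Delta,\qquad\tr(\bm A\bm V\bm A^\top)\le\Delta,\qquad\tr(\bm V^{-1}\bPi\bSi\bPi^\top)\le\nu .
\]
Then $\tr(\bm A\bPi\bSi\bPi^\top\bm A^\top)\le\min\{7(g^4\nu\ln K)^{1/3},\,2g\sqrt\nu\}\,\Delta$.
\end{lem}
\begin{proof}
If $\Delta=0$, then $\bm A=\bm0$. Otherwise fix $\theta>0$, and let $\bm E$ be the orthogonal projector onto the eigenvectors of $\bm A\bm V\bm A^\top$ with eigenvalues above $\theta\Delta/\nu$. Its rank is at most $\nu/\theta$. With $\bm A_1=\bm E\bm A$ and $\bm A_2=(\mathbb I-\bm E)\bm A$ we have
\[
\bm A^\top\bm A=\bm A_1^\top\bm A_1+\bm A_2^\top\bm A_2,\qquad \bm A_2^\top\bm A_2\preceq(\theta\Delta/\nu)\,\bm V^{-1}.
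\]
The part $\bm A_2$ therefore contributes at most $\theta\Delta$ to the trace. A projection does not increase diameters, so Lemma~\ref{lem:rank} applies to $\bm G=\bm A_1\bPi$ with $\delta^2=4g^2\Delta$. Together,
\[
\tr(\bm A\bPi\bSi\bPi^\top\bm A^\top)\le\Big(\theta+\min\Big\{\frac{g^2\nu}{\theta},\sqrt{\frac{48g^4\nu\ln K}{\theta}}\Big\}\Big)\Delta .
\]
The choice $\theta=g\sqrt\nu$ gives the bound $2\theta\Delta$. The choice $\theta=(12g^4\nu\ln K)^{1/3}$ gives $3\theta\Delta$, and $3\cdot12^{1/3}<7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Evaluating \eqref{eq:SDP} on $\Xi$ shows that $\overline Z_\B\ge Z$. Put $\Delta=Z-\underline Z$. Every random vector $\bxi$ with values in $\Xi$ satisfies
\begin{equation}\label{eq:Jensen}
\tr\big(\bm A\operatorname{Cov}(\bPi\bxi)\bm A^\top\big)=\EE f(\bxi)-f(\EE\bxi)\le\Delta .
\end{equation}
For distributions on two equally likely points, this gives $\operatorname{diam}(\bm A\U)^2\le4\Delta$. For John's distribution, lifted to $\Xi$, it gives $\tr(\bm A\bm V\bm A^\top)\le\Delta$ with $\bm V=(\bm Q^\top\bm Q)^{-1}/n$. Constraint \eqref{eq:ell} implies $\tr(\bm V^{-1}\bPi\bSi\bPi^\top)\le n$. The claim now follows from \eqref{eq:dual}, the inequality $f(\bmu)\le Z$, and Lemma~\ref{lem:split} with $g=1$ and $\nu=n$.
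\end{proof}

\begin{rem}
The ellipsoid need not be exactly optimal. If some distribution on $\U$ has covariance matrix $\succeq(\bm Q^\top\bm Q)^{-1}/\nu$, then the same proof gives the theorem with $\nu$ in place of $n$.
\end{rem}

\subsection{Sets That Need No Ellipsoid}

A set of binary vectors is \emph{down-closed} if it is closed under changing ones to zeros. Examples are the sets of at most $\Gamma$ wrong labels and the matchings of a bipartite graph.

\begin{prop}
Suppose that $\bze$ consists of the first $n$ entries of $\bxi$ and that $\U$ is the convex hull of a down-closed set of binary vectors. Then $\overline Z_0$ has factor at most $1+12(n\ln K)^{1/3}$.
\end{prop}
\begin{proof}
Let $\bm p$ maximize $\sum_i\ln p_i$ over $\U$. The optimality condition says that $\sum_i\zeta_i/p_i\le n$ on $\U$. Draw a random binary point of $\U$ with mean $\bm p$, and erase each of its ones independently with probability $1/2$. The result lies in $\U$. By the law of total covariance, its covariance matrix dominates $\bm V=\diag(\bm p)/4$. Thus \eqref{eq:Jensen} gives $\tr(\bm A\bm V\bm A^\top)\le Z-\underline Z$.

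If $(\bmu,\bSi)$ satisfies \eqref{eq:DNN}, then Lemma~\ref{lem:col} gives $\Sigma_{ii}\le\mu_i\xi^i_i\le\mu_i$ for $i\in[n]$. Hence $\tr(\bm V^{-1}\bPi\bSi\bPi^\top)\le4n$. We conclude as before, using Lemma~\ref{lem:split} with $g=1$ and $\nu=4n$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} cannot be improved by changing the ellipsoid, and that its exponent cannot be improved by changing the SDP. The instances in this section have $\bm b=\bm0$, $c=0$ and $\bm0\in\U$, so that $\underline Z=0$.

\subsection{Comparison with Other Ellipsoids}

\begin{thm}\label{thm:ellipsoid}
There is a constant $\gamma>0$ with the following property. For all $n\ge2$ and $K\ge n^3$, there is an instance of \eqref{eq:RQP} whose set $\Xi$ has dimension $n$ and at most $K$ variables, and on which $\overline Z_\B$ has factor at least $\gamma\min\{(n\ln K)^{1/3},\sqrt n\}$ for every ellipsoid $\B\supseteq\U$.
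\end{thm}

The instance is a product of random polytopes. The cone $\mathcal C^0$ misjudges each of them, and one ellipsoid cannot correct all of these errors at once. Part (iii) below is a classical property of random polytopes \cite{Gluskin}.

\begin{lem}\label{lem:block}
Let $k$ be sufficiently large and $k^2\le m\le e^k$. There are $\bm a_1,\dots,\bm a_m\in\RR^k$ such that, with $\mathcal P=\{\bm z:\bm a_i^\top\bm z\le1\ \forall i\in[m]\}$,
\begin{enumerate}
\item[(i)] $\bm a_i^\top\bm a_j\ge-6\sqrt{k\ln m}$ for all $i,j\in[m]$;
\item[(ii)] some distribution on $\mathcal P$ has mean zero and covariance matrix $\succeq\mathbb I/(48k\ln m)$;
\item[(iii)] $\|\bm z\|^2\le2/\ln m$ for all $\bm z\in\mathcal P$.
\end{enumerate}
\end{lem}
\begin{proof}
Take independent standard Gaussian vectors $\bm a_i$. We have $\|\bm a_i\|^2\le6k$ for all $i$, except with probability at most $m(6e^{-5})^{k/2}=o(1)$. Given such an $\bm a_i$, the inequality in (i) fails for a fixed $j\ne i$ with probability at most $m^{-3}$. Thus (i) holds with probability $1-o(1)$.

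For (ii), fix vectors with $\|\bm a_i\|^2\le6k$. Let $\bm z$ be a centered Gaussian vector with covariance matrix $\mathbb I/(24k\ln m)$, and replace it by $\bm0$ when $\max_i|\bm a_i^\top\bm z|>1$. This event is symmetric and has probability at most $2/m$. By the Cauchy--Schwarz inequality, the replacement removes at most a fraction $\sqrt{6/m}\le1/2$ of the variance in each direction.

For (iii), put $\theta=\sqrt{(\ln m)/2}$. It suffices that $\conv\{\bm a_i\}$ contain the centered ball of radius $\theta$. If it does not, then some $k$ of the points span a hyperplane that bounds an open halfspace $\{\bm y:\bm u^\top\bm y>\theta'\}$ containing none of the points, where $\|\bm u\|=1$ and $\theta'<\theta$. For large $m$, such a halfspace has Gaussian measure at least $m^{-1/3}$. The probability of failure is therefore at most $2m^k(1-m^{-1/3})^{m-k}$, which is $o(1)$ because $k\le\sqrt m$.
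\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ellipsoid}]
Factors are at least one, so we may assume that $n$ is large. Put
\[
\Lambda=\min\{\ln K,\sqrt n\},\qquad p=\lfloor(n\Lambda)^{1/3}\rfloor,\qquad k=\lfloor n/p\rfloor,\qquad m=\lfloor e^{\Lambda/2}\rfloor .
\]
Then $\Lambda\ge3\ln n$ and $n^{1/3}\le p\le\sqrt n$. It follows that $k^2\le m\le e^k$ and $k\ln m\ge p^2/6$. Let $\U=\mathcal P^p\times[-1,1]^{n-pk}$, with $\mathcal P$ from Lemma~\ref{lem:block}. This set is defined by at most $p(m+2)\le K$ inequalities. Let $\Xi$ be the set of their slack vectors. The affine hull of $\Xi$ misses the origin, so a linear map $\bPi$ recovers $\bze$ from its slacks. Finally, let $\mathcal X=[0,1]^n$ and $\bm A(\bm x)=\diag(\bm x)$.

Fix an ellipsoid $\B\supseteq\U$ and put
\[
\sigma^2=\min\Big\{\frac{p}{48k\ln m},\ \frac1{6\sqrt{k\ln m}}\Big\}.
\]
For $i\in[p]$, let $\bze^i$ be centered Gaussian with covariance matrix $\sigma^2\mathbb I$ in the $i$-th block and zero elsewhere. Consider also the distribution on $\U$ that has independent copies of (ii) in the $p$ blocks and zeros in the remaining entries. It has mean zero, and its covariance matrix dominates the average of those of $\bze^1,\dots,\bze^p$. Since $\|\bm Q(\bze-\bm q)\|^2\le1$ on $\U$, some $i$ satisfies $\EE\|\bm Q(\bze^i-\bm q)\|^2\le1$.

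Let $(\bmu,\bSi)$ be the mean and covariance matrix of the slack vector of this $\bze^i$. All slacks have mean one. The expected product of two slacks is either $1$ or of the form $1+\sigma^2\bm a_j^\top\bm a_{j'}$, which is nonnegative by (i). Thus \eqref{eq:DNN} and \eqref{eq:ell} hold. If $\bm x$ is the indicator vector of the $i$-th block, then $\overline Z_\B(\bm x)\ge k\sigma^2$, whereas $Z(\bm x)\le2/\ln m$ by (iii). The ratio is at least $\min\{p/96,\sqrt{k\ln m}/12\}=p/96$.
\end{proof}

Table~\ref{tab} compares the combined bound with its two ingredients. We justify its first two rows.

The approximate $\mathcal S$-lemma method of \cite[Section~4.1]{MGH} keeps only the multiplier of the ellipsoid and the multipliers of the linear constraints. For the minimum-volume ellipsoid, \eqref{eq:Jensen} shows that $\lambda=n(Z-\underline Z)$ makes $f+\lambda(1-\|\bm Q(\bze-\bm q)\|^2)$ concave. Lagrangian duality then gives a factor of at most $n+1$. Conversely, take any ellipsoid containing $[-1,1]^n$. By the averaging argument above, one of the random vectors $\pm\sqrt n\,\mathbf e_i$ satisfies its inequality in expectation. The method then returns at least $n$ for $f=\zeta_i^2$.

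For $\overline Z_0$, the upper bound is Lemma~\ref{lem:rank} with $k=n$. The lower bound follows from the last proof with a single block, $k=n$, $m=\min\{K,\lfloor e^n\rfloor\}$ and $\sigma^2=1/(6\sqrt{k\ln m})$. The default ellipsoid proposed in \cite{MGH} is the ball $\sum_j\xi_j^2\le\sum_jr_j^2$ with $r_j=\max_\Xi\xi_j$. Lemma~\ref{lem:col} gives $\Omega_{jj}=\mu_j\xi^j_j\le r_j^2$, so this ball never improves on $\overline Z_0$.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
Approximation&Worst-case factor\\\hline
$\mathcal S$-lemma with the best ellipsoid&$\Theta(n)$\\
$\mathcal C^0$ without an ellipsoid, or with the default ball&$\Theta(\min\{(n\ln K)^{1/2},n\})$\\
$\mathcal C^0$ with the best ellipsoid&$\Theta(\min\{(n\ln K)^{1/3},\sqrt n\})$\\\hline
\end{tabular}
\caption{Worst-case factors over polytopes with $n$ parameters and at most $K$ variables, for $K\ge n^3$.}\label{tab}
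\end{table}

\subsection{Comparison with All Semidefinite Approximations}

A set has a \emph{semidefinite description of size $r$} if it is a projection of the solution set of a linear matrix inequality of order $r$ and any number of linear equations. A \emph{semidefinite approximation of size $r$} is a conservative approximation of the form $\hat Z(\bm x)=\inf\{\tau:(\bm x,\tau)\in\mathcal E\}$, where $\mathcal E$ has such a description. The description may depend on the instance in any way.

\begin{thm}[Optimality of the Exponent]\label{thm:all}
There is a constant $\gamma>0$ with the following property. For all integers $\kappa\ge3$ and $r\ge n\ge2$, there is an instance of \eqref{eq:RQP} with at most $n$ parameters and $K\le n^\kappa$ on which every semidefinite approximation of size at most $r$ has factor at least
\[
\gamma\,\frac{n^{1/3-1/\kappa}}{\kappa\ln^4r}.
\]
Its uncertainty set is of the type in Example~\ref{ex:scen}.
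\end{thm}

For fixed $\epsilon\in(0,1/3)$, the choices $\kappa=\lceil2/\epsilon\rceil$ and $r=\lceil\exp(n^{\epsilon/10})\rceil$ give a polynomial $K$ and a factor of at least $n^{1/3-\epsilon}$ for large $n$. With $\kappa=\lceil\ln n\rceil$ and $r=\lceil\exp(\ln^3n)\rceil$, which exceeds every polynomial in $K$, the theorem matches Theorem~\ref{thm:upper} up to a power of $\ln n$.

The proof uses two lemmas. The first is a variant, with weaker parameters, of the rank bound of Pelleriti and Pokutta \cite[Main Theorem~1]{PP}. It can be proved quickly from a decomposition of Kothari and Lin \cite{KL}, and we do so in Appendix~\ref{app}.

\begin{lem}\label{lem:indep}
Let $d\ge2$ be an integer and $N\ge4d^2$. Suppose that $\mathcal T\subseteq\RR^N$ has a semidefinite description of size $r$ and contains all but a fraction $(N+1)^{-3d^2}$ of $\{\pm1\}^N$. Let $\bm w\in\{\pm1\}^N$ be $4d^2$-wise uniform. If $\bm w^\top\bm x\le N/(8d)$ for all $\bm x\in\mathcal T$ and all realizations of $\bm w$, then $r+1\ge2^d/(2000d^2)$.
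\end{lem}

For $\kappa\le\ell$ there is a $\kappa$-wise uniform distribution on a set $\mathcal H\subseteq\{\pm1\}^\ell$ of at most $(2\ell)^\kappa$ points. The standard construction takes a field of characteristic two whose size lies in $[\ell,2\ell)$. It evaluates a random polynomial of degree less than $\kappa$ at $\ell$ distinct points and applies a nontrivial additive character to the values.

We use $\mathcal H$ as the scenario list of each block. To keep $K$ polynomial, $\kappa$ must be constant, whereas Lemma~\ref{lem:indep} needs much more independence. The second lemma supplies it. Its condition $M\gg\ell^2$ is the source of the exponent $1/3$, since the factor will be about $\ell$ and the number of parameters is $M\ell$.

\begin{lem}\label{lem:part}
Let $\kappa\ge3$, $\ell\ge\max\{\kappa,3\ln(2M)\}$ and $\sqrt M\ge11\,d\,\ell\,M^{1/\kappa}$. Let $\bze\in\mathcal H^M$ have independent $\kappa$-wise uniform blocks, and let $\bm y\in\{\pm1\}^M$ be uniform and independent of $\bze$. There is a map $\pi:[M]\times[\ell]\to[M]$ whose fibers have at most $2\ell$ elements and for which the vector $\bm w$ with entries $w_i=\zeta_i\,y_{\pi(i)}$ is $4d^2$-wise uniform.
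\end{lem}
\begin{proof}
Choose the values of $\pi$ independently and uniformly. By the Chernoff bound, some fiber has more than $2\ell$ elements with probability at most $Me^{-\ell/3}\le1/2$.

Let $F\subseteq[M]\times[\ell]$ have $j$ elements, where $1\le j\le4d^2$. The expectation of $\prod_{i\in F}w_i$ vanishes unless both of the following hold:
\begin{enumerate}
\item[(a)] every block that meets $F$ contains more than $\kappa$ elements of $F$;
\item[(b)] every fiber of $\pi$ contains an even number of elements of $F$.
\end{enumerate}
A set with property (a) has $j\ge4$ and lies in at most $j/\kappa$ blocks. There are at most $M^{j/\kappa}\binom{j\ell}{j}\le(e\ell M^{1/\kappa})^j$ such sets. Property (b) requires a partition of $F$ into pairs with equal images, so it has probability at most $(j/M)^{j/2}\le(2d/\sqrt M)^j$. The probability that some $F$ has both properties is thus at most
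\[
\sum_{j\ge4}\big(2e\,d\,\ell\,M^{1/\kappa}/\sqrt M\big)^j\le\sum_{j\ge4}2^{-j}=\tfrac18 .
\]
Hence some $\pi$ avoids both kinds of failure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{The instance.} Put $d=\lceil40\ln r\rceil$, so that
\begin{equation}\label{eq:d}
2^d/(2000d^2)>4r\ge r+2n+2 .
\end{equation}
Let $\ell=\lfloor n^{1/3-1/\kappa}/(7d)\rfloor$. If $\ell<\kappa d^2\ln n$, then $n^{1/3-1/\kappa}=O(\kappa\ln^4r)$, and the claim is trivial for small $\gamma$. We therefore assume $\ell\ge\kappa d^2\ln n$ and put $M=\lfloor n/\ell\rfloor$ and $N=M\ell\le n$. Then
\[
M\ge n/(2\ell)\ge171\,d^3\ell^2n^{3/\kappa},
\]
so Lemma~\ref{lem:part} applies. Let $\pi$ and $\bm w$ be as in that lemma. We take $\U=(\conv\mathcal H)^M$, described as in Example~\ref{ex:scen}. Since $|\mathcal H|\le n^{\kappa/3}$, we have $K=M|\mathcal H|\le n^\kappa$. Let $\mathcal X=[-1,1]^N$ and define $\bm A(\bm x)$ by
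\[
\big(\bm A(\bm x)\bze\big)_v=\sum_{i:\,\pi(i)=v}x_i\zeta_i,\qquad v\in[M].
\]
By convexity, $Z(\bm x)=\max\{\|\bm A(\bm x)\bze\|^2:\bze\in\mathcal H^M\}$.

\emph{Most sign vectors have a small worst-case cost.} Let $\bm x\in\{\pm1\}^N$ be uniform and fix $\bze\in\mathcal H^M$. The entries of $\bm A(\bm x)\bze$ are independent, and each is a sum of at most $2\ell$ independent signs. Such a sum $X$ satisfies $\EE\exp(X^2/(8\ell))\le\sqrt2$. Summing over $\bze$ gives
\[
\EE\exp\big(Z(\bm x)/(8\ell)\big)\le2^{M/2}n^{\kappa M/3}.
\]
Call a sign vector \emph{good} if $Z(\bm x)\le8\kappa N\ln n$. By Markov's inequality, the fraction of sign vectors that are not good is at most $e^{-M}$. Since $M\ge\ell^2$, this is at most $(N+1)^{-3d^2}$.

\emph{A small SDP overestimates one of them.} Let $\hat Z$ be a semidefinite approximation of size at most $r$, with associated set $\mathcal E$. Put $\tau_0=N\ell/(64d^2)$, and suppose that $\hat Z(\bm x)<\tau_0$ for all good $\bm x$. The set
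\[
\mathcal T=\{\bm x\in[-1,1]^N:(\bm x,\tau)\in\mathcal E\text{ for some }\tau\le\tau_0\}
\]
then contains all good vectors. It has a semidefinite description of size at most $r+2n+1$. Every $\bm x\in\mathcal T$ satisfies $Z(\bm x)\le\tau_0$ because $\hat Z$ is conservative. For every realization of $\bm w$ we thus have
\[
\bm w^\top\bm x=\bm y^\top\bm A(\bm x)\bze\le\sqrt{M\tau_0}=N/(8d).
\]
Lemma~\ref{lem:indep} now contradicts \eqref{eq:d}. Hence some good $\bm x$ has $\hat Z(\bm x)\ge\tau_0$, and the factor is at least $\ell/(512\kappa d^2\ln n)$. The claim follows from $\ell\ge n^{1/3-1/\kappa}/(14d)$, $d=O(\ln r)$ and $n\le r$.
\end{proof}

\section{Extensions}\label{sec:ext}

We carry the upper bound over to three further settings of \cite{MGH}.

\subsection{Mixed-Integer Uncertainty}

Suppose that some entries of $\bxi$ must be integers, and let $\Xi_I\ne\emptyset$ be the convex hull of the resulting subset of $\Xi$. In this subsection, $Z$ and $\underline Z$ are the maximum and minimum of $f$ over $\Xi_I$, and $\B$ is the minimum-volume ellipsoid containing $\bPi\Xi_I$.

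\begin{prop}
Suppose that $\Xi-\Xi\subseteq g(\Xi_I-\Xi_I)$ for some $g\ge1$, that is, relaxing integrality increases no width by more than a factor $g$. Then the $\mathcal C^0$ approximation of \cite{MGH} with the ellipsoid $\B$ has factor at most
\[
5g^2+\min\{7(g^4n\ln K)^{1/3},\,2g\sqrt n\}.
\]
\end{prop}
\begin{proof}
The binary expansions in \cite{MGH} only add variables and multipliers to \eqref{eq:SDP}. It is thus enough to bound \eqref{eq:dual}, whose feasible set is still nonempty and compact. Put $\Delta=Z-\underline Z$. Applying \eqref{eq:Jensen} on $\Xi_I$ shows that the hypotheses of Lemma~\ref{lem:split} hold with the given $g$ and with $\nu=n$. This bounds the trace term.

To bound $f(\bmu)$, let $\bxi_0$ minimize $f$ over $\Xi_I$ and write
\[
f(\bxi)-\underline Z=\|\bm A\bPi(\bxi-\bxi_0)\|^2+\nabla f(\bxi_0)^\top(\bxi-\bxi_0).
\]
The linear term takes values in $[0,\Delta]$ on $\Xi_I$. As $\bmu-\bxi_0\in g(\Xi_I-\Xi_I)$, we obtain $f(\bmu)-\underline Z\le(4g^2+g)\Delta$.
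\end{proof}

\begin{rem}
Some assumption on the relaxation is necessary, as a version of the shifted Hamming example of \cite{PP} shows. Take $d=\lceil40\ln r\rceil$ with $r\geq n\geq 4d^2$, and a single list $\mathcal H$ with $\ell=n$ and $\kappa=4d^2$. This list is a binary linear code, so its parity checks describe it with $O(n)$ integer variables. For $f=(\bm x^\top\bze)^2$, Hoeffding's inequality gives $Z(\bm x)=O(nd^2\ln n)$ for all but a fraction $(n+1)^{-3d^2}$ of the sign vectors. By Lemma~\ref{lem:indep}, a semidefinite approximation of size $r$ on $[-1,1]^n$ returns at least $n^2/(64d^2)$ on one of them. Its factor is thus $\Omega(n/\ln^5r)$.
\end{rem}

\subsection{Robust Quadratic Constraints}

For a robust constraint $Z(\bm x)\le0$, conservatism is usually measured by enlarging the uncertainty set \cite{BNR}. From now on $\B$ is again the minimum-volume ellipsoid containing $\U$.

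\begin{prop}
Let $\vartheta=2(n\ln K)^{1/6}$. If $f\le0$ on $\Xi+\vartheta(\Xi-\Xi)$, then $\overline Z_\B\le0$.
\end{prop}
\begin{proof}
Choose $\bm u\in\Xi-\Xi$ such that $\delta=\|\bm A\bPi\bm u\|$ is the diameter of $\bm A\U$. If $\bze$ and $\bze'$ are independent draws from John's distribution, whose covariance matrix is $\bm V$, then $\tr(\bm A\bm V\bm A^\top)=\frac12\EE\|\bm A(\bze-\bze')\|^2\le\delta^2/2$. Lemma~\ref{lem:split} with $\Delta=\delta^2/2$, $g=1$ and $\nu=n$ therefore bounds the objective of \eqref{eq:dual} by
\[
f(\bmu)+\vartheta^2\delta^2=\tfrac12f(\bmu+\vartheta\bm u)+\tfrac12f(\bmu-\vartheta\bm u)\le0 .\qedhere
\]
\end{proof}

\subsection{Non-Convex Objectives}

Let $f(\bxi)=\bze^\top\bm D\bze+\bm b^\top\bxi+c$, where $\bm D$ is any symmetric matrix. Formula \eqref{eq:dual} then holds with the trace term $\tr(\bm D\bm W)$, where $\bm W=\bPi\bSi\bPi^\top$.

\begin{prop}
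For non-convex objectives, $\overline Z_\B$ has factor at most $1+4\sqrt n$.
\end{prop}
\begin{proof}
Put $\Delta=Z-\underline Z$, and change coordinates so that $\bm Q=\mathbb I$. Comparing $f$ at two points and their midpoint gives $|\bm u^\top\bm D\bm u|\le4\Delta$ for $\bm u\in\U-\U$. By polarization, $|\bm u^\top\bm D\bm u'|\le8\Delta$ for $\bm u,\bm u'\in\U-\U$. Lemma~\ref{lem:rank} with $\bm G=\bm u^\top\bm D\bPi$ and $k=1$ now gives $\bm u^\top\bm D\bm W\bm D\bm u\le16\Delta^2$. Averaging over $\bm u=\bze-\bm q$, with $\bze$ drawn from John's distribution, yields $\tr(\bm D\bm W\bm D)\le16n\Delta^2$. Since $\tr\bm W\le1$ by \eqref{eq:ell}, the Cauchy--Schwarz inequality gives $\tr(\bm D\bm W)\le4\sqrt n\,\Delta$.
\end{proof}

\section{Conclusion}\label{sec:concl}

One redundant ellipsoid lowers the exponent of the $\mathcal C^0$ approximation from $1/2$ to $1/3$, and no semidefinite approximation of polynomial size has a smaller exponent on all instances. Three questions remain open. First, the instances of Theorem~\ref{thm:all} use auxiliary variables. If $n$ is the dimension of $\Xi$ itself, then Theorem~\ref{thm:ellipsoid} still settles the factor of \eqref{eq:SDP}, but another SDP might do better. Second, for non-convex objectives and polynomial $K$, our results only place the best exponent between $1/3$ and $1/2$. Third, we have no comparable guarantee for the two-stage problems of \cite{MGH}.

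\appendix
\section{Proof of Lemma~\ref{lem:indep}}\label{app}

The recursion in Step~2 is due to Kothari and Lin \cite[Section~1.2]{KL}. The test in Step~3, a truncated noise operator evaluated at a vector with bounded independence, is due to Pelleriti and Pokutta \cite{PP}.

Functions on $\{\pm1\}^N$ are identified with multilinear polynomials. The noise operator $T_\rho$ multiplies the terms of degree $j$ by $\rho^j$. For $\rho\in[0,1]$ it averages over random sign flips, so it preserves positive semidefiniteness. For a matrix-valued function $F$, let $\|F\|_p=(\EE\|F(\bm x)\|_F^p)^{1/p}$ with $\bm x$ uniform. We use the hypercontractive inequalities \cite[Chapter~9]{OD}
\[
\|T_\rho F\|_2\le\|F\|_{1+\rho^2},\qquad\|T_{1/\sqrt3}F\|_4\le\|F\|_2 .
\]
They hold for matrix-valued functions because $\|T_\rho F\|_F\le T_\rho\|F\|_F$ pointwise. The second one implies $\|F\|_4\le3^{j/2}\|F\|_2$ if $F$ has degree at most $j$.

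\emph{Step 1: Factorization.} For each realization of $\bm w$, the affine function $L_{\bm w}(\bm x)=1/(8d)-\bm w^\top\bm x/N$ is nonnegative on $\mathcal T$. Its absolute value is at most $2$ on $\{\pm1\}^N$. The factorization theorem (\cite{GPT}; see also \cite[Theorem~2.4]{PP}) states that the values of such nonnegative affine functions at points of $\mathcal T$ factor through positive semidefinite matrices of order $r+1$. Thus there are $P(\bm x),R_{\bm w}\succeq0$ of that order with
\[
L_{\bm w}(\bm x)=\tr\big(P(\bm x)R_{\bm w}\big)\qquad\forall\bm x\in\mathcal T\cap\{\pm1\}^N .
\]
We rescale the factors, in the spirit of \cite{BDP}. Restrict them to the span of the ranges of the $P(\bm x)$. Then apply a congruence so that the identity maximizes the determinant over the convex hull of the $P(\bm x)$. The optimality condition gives $\tr P(\bm x)\le r+1$. Also $\tr R_{\bm w}\le2$, since this trace is an average of values of $L_{\bm w}$. After a scalar rescaling,
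\[
\tr P(\bm x)\le1,\qquad\tr R_{\bm w}\le2(r+1).
\]
Set $P(\bm x)=0$ for the sign vectors outside $\mathcal T$.

\emph{Step 2: A positive semidefinite approximation of low degree.} Put $\sigma=1-1/d$ and define
\[
P_0=P,\qquad G_i=T_\sigma\big(P_i^{1/2}\big),\qquad P_{i+1}=T_\sigma P_i-G_i^2 .
\]
At each point, $P_{i+1}$ has the form $\EE Y^2-(\EE Y)^2$, where $Y$ is a random value of $P_i^{1/2}$. This variance is positive semidefinite. If $0\preceq Y\preceq a\mathbb I$, it is at most $\EE(Y-\frac a2\mathbb I)^2\preceq\frac{a^2}4\mathbb I$. By induction, $0\preceq P_i\preceq4^{-i}\mathbb I$ and $\tr P_i\le1$ everywhere. In particular $\|P_d\|_2\le2^{-d}$. Unrolling the recursion gives
\[
T_\sigma^dP=\sum_{i=0}^{d-1}T_\sigma^{d-1-i}(G_i^2)+P_d .
\]
Let $H_i$ be the part of $G_i$ of degree at most $d^2$. Both $P_i^{1/2}$ and $G_i$ have Frobenius norm at most one everywhere. Hence $\|G_i-H_i\|_2\le\sigma^{d^2}\le e^{-d}$, $\|H_i\|_2\le1$ and $\|H_i\|_4^2\le3^{d^2}$. The difference $D_i=G_i^2-H_i^2=G_i(G_i-H_i)+(G_i-H_i)H_i$ therefore satisfies
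\[
\|D_i\|_1\le2e^{-d},\qquad\|D_i\|_2\le2\cdot3^{d^2}.
\]
With $\eta=2/(d^2+1)$, hypercontractivity and H\"older's inequality give
\[
\|T_{1/d}D_i\|_2\le\|D_i\|_{1+1/d^2}\le\|D_i\|_1^{1-\eta}\|D_i\|_2^{\eta}\le2e^{-d}\big(e^d3^{d^2}\big)^\eta\le50e^{-d}.
\]
Put $\rho=\sigma^d/d\ge1/(4d)$ and $P^*=\sum_{i<d}T_{1/d}T_\sigma^{d-1-i}(H_i^2)$. The function $P^*$ is positive semidefinite everywhere and has degree at most $2d^2$. Let $\tilde P$ be the part of $T_\rho P$ of degree at most $2d^2$. Truncation is an orthogonal projection that fixes $P^*$, so
\[
\|\tilde P-P^*\|_2\le\|T_\rho P-P^*\|_2\le50de^{-d}+2^{-d}\le51d\,2^{-d}.
\]

\emph{Step 3: Evaluation at $\bm w$.} The polynomial $\|\tilde P-P^*\|_F^2$ has degree at most $4d^2$. Its expectation at $\bm w$ is thus the same as at a uniform sign vector. Since $\tr(P^*(\bm w)R_{\bm w})\ge0$ and $\|R_{\bm w}\|_F\le2(r+1)$, we obtain
\[
\EE\,\tr\big(\tilde P(\bm w)R_{\bm w}\big)\ge-102\,(r+1)\,d\,2^{-d}.
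\]
Now fix a realization of $\bm w$. The functions $\tr(P(\cdot)R_{\bm w})$ and $L_{\bm w}$ agree at all sign vectors in $\mathcal T$, so their coefficients differ by at most $2(N+1)^{-3d^2}$. There are at most $(N+1)^{2d^2}$ monomials of degree at most $2d^2$. Moreover, $(T_\rho L_{\bm w})(\bm w)=1/(8d)-\rho\le-1/(8d)$. Therefore
\[
\tr\big(\tilde P(\bm w)R_{\bm w}\big)\le-\frac1{8d}+2(N+1)^{-d^2}\le-\frac1{16d}.
\]
The last two displays give $r+1\ge2^d/(1632d^2)$.\qed

\end{document}
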